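# Derandomized Learning of Total Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman, Rivest and Schapire gave a randomized polynomial prediction algorithm that learns a total order on $n$ objects against an adversary, making at most $n\lg n+(\lg e)\lg n$ mistakes with high probability. We study how much randomness this requires. For every constant $A$, we obtain the mistake bound $\lg n!+n/(\lg n)^A$ deterministically in quasi-polynomial time. We also obtain it with high probability in polynomial time, using polylogarithmically many random bits per trial. The fastest previous deterministic learner with such a bound takes time $2^{n^{1-o(1)}}$. Our technique combines a smoothed halving algorithm with a pseudorandom generator for Langevin sampling. We also give a deterministic polynomial prediction algorithm making at most $2n\lg n$ mistakes.

**Keywords:** Total Orders, Mistake-Bounded Learning, Halving Algorithm, Derandomization, Log-Concave Distributions

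## 1 Introduction

Suppose that $n$ objects are ranked in an unknown order. A learner is shown pairs of objects, chosen by an adversary, and must predict the order of each pair before being told the answer. The halving algorithm [3, 15] follows the majority of the orders that remain possible, and so makes at most $\lg n!$ mistakes. The difficulty is to find this majority efficiently.

Goldman, Rivest and Schapire [8, Theorem 13] did so by randomized approximate counting of linear extensions [7, 19]. They state the bound $n\lg n+(\lg e)\lg n$, and their argument gives $\lg n!+O(\lg n)$. Randomizing the predictions as well [5] halves this bound in expectation. Sampling has since become much faster [21], but these learners use polynomially many random bits per trial.

Much less is known for deterministic learners. Tandon's recent exact counting algorithm [20] implements halving in time $2^{O(n(\lg\lg n)^2/\sqrt{\lg n})}$. We know of no faster deterministic method achieving even $(1+o(1))n\lg n$ mistakes. Estimates with exponential error, such as those of Kahn and Kim [10], do not reveal which side of a comparison is larger. Nor can volume estimation be derandomized for bodies given by an oracle [2].

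In deterministic polynomial time, the reduction of Maass and Turán [18] to cutting-plane methods gives $O(n\lg n)$ mistakes. With Khachiyan's inequality for inscribed ellipsoids [13], the leading constant is about $4.1$. Zhou [22] has found the sharp form of that inequality. However, cones show that its contraction factor is at least $\sqrt e/2$, so this analysis cannot give a constant below $3.58$.

Our main result, Theorem 4, gives $(1+\epsilon)\lg n!$ mistakes deterministically in time $2^{(\lg n/\epsilon)^{O(1)}}$. It gives the same bound with high probability in polynomial time, using $(\lg n/\epsilon)^{O(1)}$ random bits per trial, and half this bound in expectation. We do not reach leading constant 1 in deterministic polynomial time. There we prove the constant 2.

The main algorithm places log-concave weights on $\mathbb R^n$. Alon, Moran and Moran [1] use such weights to learn rankings from counterexamples, with bounds that are optimal up to a constant factor. Our weights lose almost nothing compared with halving, and we adjust them to keep the distribution well conditioned. We then show that a Langevin sampler for such a distribution can be run on pseudorandom noise. The generator is the one Kane [11] designed for polynomial threshold functions, and the hybrid argument over its blocks follows [11, 12]. Our contribution there is the analysis for the sampler. Liu [16] studies Langevin sampling with quasi-random noise, with the different aim of reducing estimation error.

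Section 2 describes the model and the facts we quote. Section 3 presents the deterministic polynomial algorithm. In Section 4 we analyze the smoothed halving algorithm, assuming access to certain statistics. In Section 5 we compute those statistics and deduce the main result. We close with a summary and open problems.

## 2 Learning Scenario and Background

In each *trial* the adversary presents a new ordered pair of distinct objects, so there are at most $n^2$ trials. The learner predicts which object comes first and then receives the answer. The adversary may be adaptive, but its answers must agree with some total order, the *target*. We identify the assertion "$i$ precedes $j$" with the *comparison vector* $a=e_j-e_i$. A point $x\in\mathbb R^n$ satisfies this assertion if $a\cdot x>0$.

The following lower bound is standard.

**Observation 1** *A deterministic learner can be forced to make at least $\lg n!-n$ mistakes, and a randomized learner half as many in expectation.*

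**Proof:** The adversary runs binary insertion sort. Inserting the $i$th object takes at least $\lfloor\lg i\rfloor$ comparisons, each with both answers possible. The adversary contradicts a deterministic learner, and answers at random against a randomized one. ∎

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $u_+=\max(u,0)$. The norm of a tensor is the Euclidean norm of its entries. We use the following known results.

- **(F1)** Marginals of log-concave functions are log-concave. A log-concave density $p$ on $\mathbb R$ with mean $\bar u$ and standard deviation $\sigma$ gives mass at least $1/e$ to $(-\infty,\bar u]$, and satisfies $p\le1/\sigma$ and $p(\bar u)\ge1/(8\sigma)$ [17]. Consequently $p(u)\le (C/\sigma)e^{-|u-\bar u|/(C\sigma)}$.
- **(F2)** For a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{Var}F\le E[\nabla F^T(\nabla^2V)^{-1}\nabla F]$ [4].
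- **(F3)** Let $f_d$ be the degree-$d$ Hermite component of a function $f$ of a standard Gaussian vector. Then $E\|D^jf\|^2=\sum_{d\ge j}\frac{d!}{(d-j)!}\|f_d\|_2^2$, and $\|f_d\|_p\le p^{d/2}\|f_d\|_2$ for $p\ge2$ [9].
- **(F4)** Suppose $I/\kappa\preceq\nabla^2V\preceq I$ on $\mathbb R^n$, let $\pi\propto e^{-V}$, and let $0<h\le1$. For independent standard Gaussian vectors $g_s$, set
$$Y_0=0,\qquad Y_{s+1}=Y_s-h\nabla V(Y_s)+\sqrt{2h}\,g_s.\tag{1}$$
Then, in Wasserstein distance, $W_2(Y_S,\pi)\le(1-h/\kappa)^SW_2(Y_0,\pi)+2\kappa\sqrt{hn}$ [6].

We also need an elementary bound. If $x$ has a smooth log-concave density proportional to $e^{-V}$, and $a\cdot v=1$, then
$$\text{the density of }a\cdot x\text{ is at most }E|v\cdot\nabla V|.\tag{2}$$
To see this, bound the density on each line parallel to $v$ by its total variation, and integrate over the lines.

## 3 A Deterministic Polynomial Prediction Algorithm

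In this section we use inscribed ellipsoids. The usual method predicts according to the center of the largest one. We instead compare the largest ellipsoids on the two sides of the query. For a convex body $P$, let $J(P)$ be the largest volume of an ellipsoid in $P$, divided by the volume of the unit ball $B$.

**Lemma 1** *If a hyperplane divides $P$ into convex bodies $P^+$ and $P^-$, then $J(P)^2\ge2J(P^+)J(P^-)$.*

**Proof:** The claim is affinely invariant. By simultaneous diagonalization, we may take the two optimal ellipsoids to be $\pm c+A^\pm B$, where $A^\pm$ are positive diagonal matrices with $A^++A^-=2I$. Let $a$ be the unit normal pointing into $P^+$. Since the hyperplane separates the ellipsoids, $2a\cdot c\ge|A^+a|+|A^-a|\ge2$. Thus $|c|\ge1$.

The support function $H$ of $P$ satisfies $H(v)\mp c\cdot v\ge|A^\pm v|$. Adding these inequalities shows that $H\ge0$. Multiplying them gives
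$$H(v)^2\ge(c\cdot v)^2+|A^+v||A^-v|\ge v^TQv,\qquad Q=A^+A^-+cc^T.$$
Hence $Q^{1/2}B\subseteq P$. Since $A^+A^-\preceq I$, we have $\det Q\ge(1+|c|^2)\det A^+\det A^-$. ∎

**Theorem 1** *There is a deterministic polynomial prediction algorithm for total orders that makes at most $2n\lg n$ mistakes against any adversary.*

**Proof:** Let $P$ be the part of $[0,1]^n$ consistent with the answers so far. If these answers imply the next one, predict it. Otherwise, compute lower estimates of $J(P^+)$ and $J(P^-)$ that are accurate within a factor $2^{1/n^2}$. This takes deterministic polynomial time [14]. Predict the side with the larger estimate.

By Lemma 1, a mistake multiplies $J(P)^2$ by at most $2^{-1+1/n^2}$. Initially $J(P)^2=4^{-n}$, so after $m$ mistakes $J(P)^2\le2^{1-m}4^{-n}$.

On the other hand, $P$ contains the simplex of the target order. The $n+1$ gaps determined by a point of this simplex range over the regular simplex $\{y\ge0:\sum y_i=1\}$, whose inradius is $(n(n+1))^{-1/2}$. The map from gaps to points multiplies volume by $(n+1)^{-1/2}$. Thus $J(P)^2\ge n^{-n}(n+1)^{-n-1}$, and for $n\ge2$,
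$$m\le n\lg n+(n+1)\lg(n+1)-2n+1\le2n\lg n.\qquad∎$$

## 4 A Smoothed Halving Algorithm

We now turn to the optimal leading constant. The standard Gaussian measure gives every order probability $1/n!$, and the halving algorithm multiplies this measure by indicators of halfspaces. We replace each indicator by a smooth *wall*, which we widen when the distribution moves away from it.

Fix $n^{-2}\le\epsilon\le1$. Let $\lambda$ be the largest power of two not exceeding $c_0\epsilon/\lg n$, where $c_0$ is a sufficiently small absolute constant. Put $K=\lambda^{-3}$. We assume that $n$ exceeds a sufficiently large constant, so that in particular $\lambda\ge n^{-3}$. The constants $C$ do not depend on $c_0$.

### 4.1 The Algorithm

Define
$$r(u)=\sqrt{1+u^2},\qquad \ell(u)=r(u)-u,\qquad \psi(u)=\lambda\left(\ell(u)^2+\ln\ell(u)\right).$$
The wall of width $\tau$ is the function
$$w_\tau(z)=(\tau/2)^\lambda e^{-\psi(z/\tau)}=\left(\frac{\sqrt{\tau^2+z^2}+z}{2}\right)^{\lambda}e^{-\lambda\ell(z/\tau)^2}.$$
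The last factor suppresses negative $z$. The factor before it is a weak logarithmic barrier, as in interior-point methods, and supplies curvature for positive $z$.

We record some bounds. We have $r\le\ell\le2r$ for $u\le0$, and $1/(2r)\le\ell\le1/r$ for $u\ge0$. Since $\ell'=-\ell/r$,
$$\psi'=-\lambda\frac{2\ell^2+1}{r},\qquad\psi''=\lambda\left[\frac{2\ell^2}{r^2}\Big(2+\frac ur\Big)+\frac u{r^3}\right].$$
For $u\le0$ the bracket is at least 1. For $u\ge0$ it is at least $(1+ur)/r^4\ge1/r^2$. Thus
$$\psi'<0,\qquad u\psi'\ge-3\lambda,\qquad\frac{\lambda}{1+u_+^2}\le\psi''\le16\lambda.\tag{3}$$
At $u=z/\tau$, the derivative of $-\ln w_\tau(z)$ with respect to $\ln\tau$ is $\gamma(u)=\lambda(2u\ell^2-\ell)/r$. Using $1/r\le2\ell$, we obtain
$$|\gamma|\le4\lambda\ell^2,\qquad|\gamma'|\le12\lambda\ell^2/r,\qquad(\gamma')^2/\psi''\le C\lambda\ell^2.\tag{4}$$

A *state* is a list of $m\le n^2$ walls $(a_t,b_t,\tau_t)$, where $a_t$ is a comparison true in the target, $b_t\le0$, and $\tau_t>0$. Write $z_t=a_t\cdot x-b_t$ and $u_t=z_t/\tau_t$. The *weight* $Z$ of the state is the standard Gaussian expectation of $\prod_tw_{\tau_t}(z_t)$. Its *distribution* $\nu$ has density proportional to $e^{-V}$, where
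$$V(x)=|x|^2/2+\sum_t\psi(u_t).$$
Expectations in this section refer to $\nu$. The *load* of wall $t$ is $\mu_t=E[u_t]/K$.

A *summary* of a state consists of a number $\hat\mu_t$ for each wall, and numbers $\hat p(a)=1-\hat p(-a)$ and $d(a)$ for each comparison vector, such that
$$|\hat\mu_t-\mu_t|\le\frac1{4n},\qquad|\hat p(a)-\nu(a\cdot x>0)|\le\lambda,\qquad\Big|\nu(a\cdot x>d(a))-\frac1{10}\Big|\le\lambda.$$

The algorithm *SmoothHalving* starts with the empty state and a summary of it. In each trial it forecasts that side $a$ has probability $\hat p(a)$. Now let $a$ be the true side. If $\hat p(a)>9/10$, nothing changes. Otherwise the algorithm is *charged* $\lg(1/p^*)$, where $p^*=\max(\hat p(a),1/10)$, and performs three steps.

1. **Cut.** Append the wall $(a,b,\tau)$ with $b=\min(0,d(a))$ and $\tau=(d(a)+d(-a))/K$.
2. **Widen.** Obtain a summary of the new state, and multiply each $\tau_t$ by $\max(1,\hat\mu_t)$.
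3. Obtain a summary of the resulting state, for use in later trials.

### 4.2 General Estimates

The next three lemmas hold for every state.

**Lemma 2** *We have $E|x|^2\le2n^2$. For each comparison vector $a$, the standard deviation of $a\cdot x$ lies between $1/(Cn^3)$ and $2n$.*

**Proof:** Integration by parts gives $E[x\cdot\nabla V]=n$. By (3) and $b_t\le0$,
$$x\cdot\nabla V=|x|^2+\sum_t\psi'(u_t)(u_t+b_t/\tau_t)\ge|x|^2-3\lambda m.$$
This proves both upper bounds.

Next, $E\nabla V=0$ says that $Ex=\sum_tF_ta_t$, where $F_t=E|\psi'(u_t)|/\tau_t$. The vector $x^*$ of target ranks has $a_t\cdot x^*\ge1$, so $\sum_tF_t\le x^*\cdot Ex\le2n^3$. Hence $E|\partial_jV|\le Cn^3$ for every $j$. By (2), the density of $x_j-x_i$ is at most $Cn^3$, which gives the lower bound. ∎

**Lemma 3** *The standard deviation of $u_t$ is at most $CK(1+(\mu_t)_+)$. If $\mu_t\ge1/4$, then $E\,\ell(u_t)^2\le C\lambda^{3/2}$.*

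**Proof:** Let $p$, $\bar u=K\mu_t$ and $\sigma$ be the density, mean and standard deviation of $u_t$. By (F1), $pe^{\psi}$ is log-concave. Thus $(\ln p)''\le-\lambda$ on $(-\infty,0]$. If $u_0$ maximizes $p$ on this half-line, then
$$p(u)\le p(u_0)e^{-\lambda(u-u_0)^2/2}\qquad(u\le0).\tag{5}$$
By (F1) and (5), $1/e\le\nu(u_t\le\bar u)\le C(\lambda^{-1/2}+\bar u_+)/\sigma$. This proves the first claim.

Now suppose $\bar u\ge K/4$. If $u_0<0$, then $(\ln p)'\le-\lambda|u_0|$ on $[0,\infty)$, so $\bar u\le E[u_t\mid u_t>0]\le1/(\lambda|u_0|)$. In all cases, therefore, $|u_0|\le1$. Also, (F1) gives $p\le C/\bar u$ on $(-\infty,\bar u/2]$.

By (5), the half-line $u\le0$ contributes at most $C\lambda^{-3/2}/\bar u$ to $E\ell^2$. For $u\ge0$ we have $\ell^2\le1/(1+u^2)$. So the interval $[0,\bar u/2]$ contributes at most $C/\bar u$, and the remainder at most $4/\bar u^2$. The second claim follows from $K=\lambda^{-3}$. ∎

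**Lemma 4** *If all loads are at most $R$, where $R\ge1$, then for every vector $\alpha$,*
$$\operatorname{Var}\sum_t\alpha_tu_t/K\le CR^2|\alpha|^2/\lambda.$$
*If $\mu_t\ge1/4$ whenever $\beta_t\ne0$, then*
$$\operatorname{Var}\sum_t\beta_t\gamma(u_t)\le C\lambda^{5/2}|\beta|^2.$$

**Proof:** Let $F=\sum_tf_t(u_t)$. For every $v$, the Cauchy–Schwarz inequality gives
$$(v\cdot\nabla F)^2\le\Big(\sum_t\frac{f_t'(u_t)^2}{\psi''(u_t)}\Big)\,v^T\nabla^2V\,v.$$
So (F2) yields $\operatorname{Var}F\le\sum_tE[f_t'(u_t)^2/\psi''(u_t)]$. The first claim follows from (3), since $E(u_t)_+^2\le CR^2K^2$ by Lemma 3. The second follows from (4) and Lemma 3. ∎

### 4.3 Bounding the Total Charge

We call a state *tame* if every wall satisfies
$$\mu_t\le C_1,\qquad|b_t|\le n^2,\qquad n^{-13}\le\tau_t\le n^2,$$
where $C_1\ge2$ is an absolute constant chosen in Lemma 5. The *excess* of a state is $(\sum_t(\mu_t-1)_+^2)^{1/2}$.

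**Theorem 2** *If its summaries are correct, SmoothHalving requests summaries only of tame states, and its total charge is at most $(1+\epsilon)\lg n!$.*

**Proof:** We show that between trials the state is tame and has excess at most 1. This holds initially. We first examine a cut.

**Lemma 5** *Applied to a tame state of excess at most 1, the cut produces a tame state of excess at most $C\lambda^{-1/2}$. It multiplies $Z$ by at most $p^*n^{C\lambda}$.*

**Proof:** Expectations refer to the old state, in which all loads are at most 2. Let $\sigma$ be the standard deviation of $a\cdot x$. Write $z=a\cdot x-b$ and $w=w_\tau(z)$. By construction, $|\nu(z>0)-p^*|\le\lambda$.

Each of the points $b$, $d(a)$ and $-d(-a)$ has mass at least $0.09$ on either side of it. By Chebyshev's inequality, each is within $4\sigma$ of the mean of $a\cdot x$. The interval $[-d(-a),d(a)]$ has mass at least $1/2$, so its length is at least $\sigma/2$ by (F1). Hence
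$$\sigma/2\le K\tau\le8\sigma,\qquad Ez^2\le17\sigma^2.$$
Lemma 2 now gives the required ranges for $b$ and $\tau$.

The cut multiplies $Z$ by $Ew$. We have $w\le(\tau+|z|)^\lambda\omega$, where $\omega=e^{-\lambda\ell(z/\tau)^2}\le1$. Moreover,
$$E\omega\le\nu(z>0)+\frac1\sigma\int_{-\infty}^0e^{-\lambda z^2/\tau^2}dz\le p^*+C\lambda.$$
Since $p^*\ge1/10$, Hölder's inequality gives
$$Ew\le(E[\tau+|z|])^\lambda(E\omega)^{1-\lambda}\le p^*n^{C\lambda}.$$

For $z>0$ we have $w\ge(\tau/(2e))^\lambda$, so $Ew\ge1/20$. Also $Ew^2\le(Cn)^{2\lambda}\le2$. Therefore the cut changes the mean of any function $F$ by
$$|\operatorname{Cov}(F,w)|/Ew\le C\sqrt{\operatorname{Var}F}.\tag{6}$$
By (6) and Lemma 3, each old load remains below an absolute constant. So does the new load, since $E(z/(K\tau))^2\le68$. We take $C_1$ to bound both constants.

Finally, apply (6) and Lemma 4 to $F=\sum_t\alpha_tu_t/K$ for unit vectors $\alpha$. The vector of old loads moves a Euclidean distance of at most $C\lambda^{-1/2}$, which bounds the excess. ∎

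Widening one wall may raise the loads of the others. The next lemma shows that this effect is small.

**Lemma 6** *Applied to the state produced in Lemma 5, widening yields a tame state of excess at most 1. It increases $\ln Z$ by at most $\lambda\sum_t\beta_t$, where $\beta_t=\ln\max(1,\hat\mu_t)$.*

**Proof:** Since $\beta_t\le(\hat\mu_t-1)_+$ and $m\le n^2$, we have $|\beta|\le C\lambda^{-1/2}$. Consider the states with widths $\tau_te^{s\beta_t}$ for $0\le s\le1$, and put $G=\sum_t\beta_t\gamma(u_t)$. Differentiation gives
$$\frac{d\ln Z}{ds}=-EG,\qquad\frac{d\mu_t}{ds}=-\beta_t\mu_t-\operatorname{Cov}(u_t/K,G).$$
Write $\mu_t(s)=e^{-s\beta_t}\mu_t(0)+\Delta_t(s)$. Since $\beta_t\ge0$, the norm $|\Delta(s)|$ is at most the integral over $[0,s]$ of the norm of the vector $(\operatorname{Cov}(u_t/K,G))_t$.

Suppose that $|\Delta(s)|\le1/2$. Then all loads are at most $C_1+1$. If $\beta_t>0$, then also $\mu_t(s)\ge\mu_t(0)/\hat\mu_t-1/2\ge1/4$. Both parts of Lemma 4 apply, so the covariance vector has norm at most
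$$C\lambda^{-1/2}\cdot\lambda^{5/4}|\beta|\le C\lambda^{1/4}<1/2.$$
By continuity, $|\Delta(s)|\le1/2$ throughout $[0,1]$.

Since $e^{-\beta_t}\mu_t(0)\le1+1/(4n)$, the final excess is at most $1/4+1/2$. A width that changes becomes at most $2\tau_t\mu_t(0)=2Ez_t/K\le n^2$, by Lemma 2. So the final state is tame. Lastly, (4) and Lemma 3 give $|EG|\le\lambda\sum_t\beta_t$ along the whole path. ∎

The two lemmas establish the invariant. Let $\Lambda$ be the total charge and $m$ the final number of walls, so that $\Lambda\ge m\lg(10/9)$. Widths only increase, and they remain in $[n^{-13},n^2]$. Thus all widenings together increase $\ln Z$ by at most $15\lambda m\ln n$, and
$$Z\le2^{-\Lambda}n^{C\lambda m}.$$

For a lower bound, consider the points whose coordinates are in the target order and differ pairwise by at least $\lambda/n^2$. By symmetry and a union bound, they have Gaussian measure at least $(1-\lambda)/n!$. At each such point, $z_t\ge\lambda/n^2$ and $w_{\tau_t}(z_t)\ge(z_t/e)^\lambda\ge n^{-C\lambda}$. Hence
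$$Z\ge(1-\lambda)n^{-C\lambda m}/n!.$$
Together these bounds give $\Lambda\le\lg n!+2\lambda+Cc_0\epsilon\Lambda$. For small enough $c_0$, this proves the theorem. ∎

## 5 Sampling with Few Random Bits

It remains to compute summaries of tame states. We first prove a general sampling result and then apply it.

### 5.1 A Generator for Langevin Sampling

**Theorem 3** *Let $y\in\mathbb R^n$ have density proportional to $e^{-V}$, where $V(y)=\sum_{t=1}^N\varphi_t(c_t\cdot y)$ and*
$$\sum_tc_tc_t^T\preceq I,\qquad I/\kappa\preceq\nabla^2V\preceq I,\qquad|\varphi_t^{(p+1)}|\le2^pp!\quad(p\ge1).$$
*Let $0<\eta,\zeta\le1/2$. Suppose that $N$, $\kappa$, $1/\eta$, $1/\zeta$ and $|\nabla V(0)|$ are at most $n^{O(1)}$, and that $\nabla V$ can be evaluated to any inverse-polynomial accuracy in polynomial time. Then in polynomial time, from $(\kappa\lg n/\eta)^{O(1)}$ random bits, one can generate a point $\hat Y$ such that $E|\hat Y|^2\le n^{O(1)}$, $|E\hat Y-Ey|\le\zeta$, and*
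$$|\Pr[v\cdot\hat Y>b]-\Pr[v\cdot y>b]|\le C\eta\quad\text{for all }v\ne0\text{ and }b.$$

**Proof:** Put $\theta=\eta^2$. Let $\mathcal F$ be the class of functions $f:\mathbb R\to\mathbb R$ with $|f^{(p)}|\le p!\,\theta^{-p}$ for all $p\ge1$. It contains the identity, each $\varphi_t'$, and each function $\Phi((\cdot-b)/\theta)$, where $\Phi$ is the Gaussian distribution function. The last assertion follows from Cauchy's estimate, since $|\Phi'|\le1$ on the strip $|\operatorname{Im}z|\le1$.

We shall ensure that for all $f\in\mathcal F$ and unit vectors $v$,
$$|Ef(v\cdot\hat Y)-Ef(v\cdot y)|\le\min(\zeta,\eta).\tag{7}$$
This gives the claim about means. It also gives the claim about probabilities. Indeed, $\Phi((\cdot-b)/\theta)$ is within $\eta$ of the step function outside $[b-\eta,b+\eta]$, and by (2) the density of $v\cdot y$ is at most $E|\partial_vV|\le(E\,\partial_v^2V)^{1/2}\le1$.

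Strong convexity gives $E|y|^2\le n^{O(1)}$. By (F4), we can choose $1/h$ and $S$ polynomial in $n$ so that the iterate $Y_S$ of (1) satisfies (7) with a third of the permitted error. We regard each $Y_s$ as a function of the entire noise vector in $\mathbb R^{nS}$. Its derivatives obey bounds that are independent of $n$ and $S$.

**Lemma 7** *Let $L=64\kappa\sqrt{2\kappa}$. For all $s\le S$, $j\ge1$ and $|v|\le1$, we have $\|D^j(v\cdot Y_s)\|\le j!L^j$ everywhere.*

**Proof:** Let $B_j$ be the supremum of the left side over $s$, $v$ and the noise. It is finite by the chain rule. The matrix $I-h\nabla^2V$ has norm at most $1-h/\kappa$, and $Y_s$ does not depend on $g_s$. Thus $B_1^2\le(1-h/\kappa)^2B_1^2+2h$, which gives $B_1^2\le2\kappa$.

For $j\ge2$, the chain rule expresses $D^j(v\cdot\nabla V(Y_s))$ as a sum over the partitions of $\{1,\dots,j\}$. Up to a permutation of indices, a partition with block sizes $j_1,\dots,j_p$ contributes
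$$\sum_t(v\cdot c_t)\,\varphi_t^{(p+1)}(c_t\cdot Y_s)\bigotimes_{i=1}^pD^{j_i}(c_t\cdot Y_s).$$
This is the image of the tensor $\sum_t(v\cdot c_t)\varphi_t^{(p+1)}(c_t\cdot Y_s)\,e_t^{\otimes p}$ under the tensor product of the linear maps $e_t\mapsto D^{j_i}(c_t\cdot Y_s)$. Since $\sum_tc_tc_t^T\preceq I$, the tensor has norm at most $2^pp!$, and the $i$th map has operator norm at most $B_{j_i}$.

When we differentiate (1), the term with $p=1$ combines with $D^jY_s$ to give the contraction $I-h\nabla^2V$. Therefore
$$\frac{B_j}{j!}\le\kappa\sum_{p\ge2}2^p\sum_{\substack{j_1+\dots+j_p=j\\ j_i\ge1}}\ \prod_{i=1}^p\frac{B_{j_i}}{j_i!}.$$
Unfolding this recurrence gives a sum over plane trees with $j$ leaves in which each internal vertex has at least two children. Such a tree has fewer than $j$ internal vertices and fewer than $2j$ edges. So there are at most $16^j$ trees, and each contributes at most $\kappa^j4^j(2\kappa)^{j/2}$. ∎

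We next show that a small part of the noise may be replaced by noise of bounded independence. The idea is to approximate every iterate by a polynomial. The fact that these polynomials nearly satisfy (1) can then be expressed by moments of low order.

**Lemma 8** *Let $q\ge2$ be an integer and $0<\alpha\le\theta/(6qL)$. Let $g$ be standard Gaussian in $\mathbb R^{nS}$, and let $\xi$ have $2q^2$-wise independent standard Gaussian coordinates. For every fixed $x\in\mathbb R^{nS}$, $f\in\mathcal F$ and unit vector $v$,*
$$|Ef(v\cdot Y_S(x+\alpha\xi))-Ef(v\cdot Y_S(x+\alpha g))|\le CS\sqrt N\,2^{-q}/\theta.$$

**Proof:** Put $F_s(g)=Y_s(x+\alpha g)$, and let $P_s$ be its Hermite projection onto degrees less than $q$. For any $|v|\le1$ and $d\ge1$, Lemma 7 and (F3) bound the part of $v\cdot F_s$ of degree at least $d$ by $\sqrt{d!}(\alpha L)^d$ in $L^2$. Thus, under $g$,
$$\|F_s-P_s\|_2\le\sqrt n\,2^{-q},\qquad\|v\cdot(P_s-EP_s)\|_{2q}\le\sum_{d=1}^{q-1}(\sqrt2\,q\alpha L)^d\le\theta/2.$$
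Polynomials of degree at most $2q^2$ have the same expectation under $\xi$ as under $g$. So the second bound also holds under $\xi$.

Now expand any $f\in\mathcal F$ to order $q-1$ about $v\cdot EP_s$. The remainder at $v\cdot P_s$ is at most $|v\cdot(P_s-EP_s)/\theta|^q$. We conclude:

(∗) There is one polynomial of degree less than $q^2$ that is within $2^{-q}$ of $f(v\cdot P_s)$ in $L^2$, both under $g$ and under $\xi$.

Apply (∗) with $f=\varphi_t'$ and $v=c_t$ for each $t$. We obtain a polynomial map $Q_s$ that is within $\sqrt N2^{-q}$ of $\nabla V(P_s)$ under both laws. Consider the residual
$$R_s(g)=P_{s+1}(g)-P_s(g)+hQ_s(g)-\sqrt{2h}\,(x_s+\alpha g_s).$$
The functions $F_s$ satisfy (1) exactly, the map $y\mapsto y-h\nabla V(y)$ is 1-Lipschitz, and $n\le N$. Hence $\|R_s\|_2\le3\sqrt N2^{-q}$ under $g$. Since $|R_s|^2$ is a polynomial of degree less than $2q^2$, the same bound holds under $\xi$.

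Using the Lipschitz property again, now under $\xi$, we get
$$\|F_{s+1}-P_{s+1}\|_2\le\|F_s-P_s\|_2+4\sqrt N2^{-q}.$$
Since $F_0=P_0=0$, we have $\|F_S-P_S\|_2\le4S\sqrt N2^{-q}$ under both laws. The function $f$ is $1/\theta$-Lipschitz, so the lemma follows from (∗) with $s=S$. ∎

To finish the proof, let $M=\lceil6qL/\theta\rceil^2$ and $\alpha=M^{-1/2}$. Run (1) on the noise $\alpha(\xi^1+\dots+\xi^M)$, where the $\xi^i$ are independent copies of $\xi$. Replacing the blocks one at a time by Gaussian vectors turns this noise into a standard Gaussian vector. By Lemma 8, conditioned on the other blocks, the total error is at most $CMS\sqrt N2^{-q}/\theta$. A suitable $q=O(\lg n)$ makes this less than a third of the error permitted in (7).

We must still discretize. To produce a block, evaluate a random polynomial of degree less than $2q^2$ over $GF(2^k)$ at $nS$ distinct points. Read each value as a subinterval of $[0,1]$ of length $2^{-k}$, and apply $\Phi^{-1}$ to its midpoint. Using independent uniform points of these subintervals would give exactly a vector $\xi$ as in Lemma 8. The two versions differ by $2^{-\Omega(k)}$ per coordinate in $L^2$.

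The function $Y_S$ is $\sqrt{2\kappa}$-Lipschitz, and rounding errors in (1) accumulate only additively. So $k=O(\lg n)$ and inverse-polynomial working precision suffice for (7). The Lipschitz bound and $|Y_S(0)|\le S|\nabla V(0)|$ also give $E|\hat Y|^2\le n^{O(1)}$. The seed has $2q^2kM=(\kappa\lg n/\eta)^{O(1)}$ bits. ∎

### 5.2 Application to Learning

**Lemma 9** *A summary of a tame state can be computed deterministically in time $2^{(\lg n/\epsilon)^{O(1)}}$. It can also be computed with failure probability at most $\delta$ in time polynomial in $n$ and $\lg(1/\delta)$, using $(\lg n/\epsilon)^{O(1)}\lg(2/\delta)$ random bits.*

**Proof:** The curvature of $\psi$ becomes small only far out in the tail of $u_t$, so we add curvature there. Let $U=C_2K\lceil\ln n\rceil$. Define $\chi$ by $\chi''(u)=\lambda/(1+e^{U-u})$, with $\chi$ and $\chi'$ vanishing at $-\infty$. Then
$$0\le\chi(u)\le e^{-U/2}+u^2\mathbf 1[u>U/2].$$
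Tameness, Lemma 3 and (F1) give $\nu(u_t>s)\le Ce^{-s/(CK)}$ for $s\ge0$. Hence, for a large enough constant $C_2$, the sum $H=\sum_t\chi(u_t)$ satisfies $EH\le n^{-20}$.

Let $\tilde\nu\propto e^{-H}\nu$. Then
$$E\left(\frac{d\tilde\nu}{d\nu}-1\right)^2\le\frac{E(1-e^{-H})^2}{(1-EH)^2}\le4n^{-20}.$$
By the Cauchy–Schwarz inequality and Lemma 2, passing from $\nu$ to $\tilde\nu$ changes probabilities and the mean by at most $n^{-8}$.

By (3), the function $\varphi=\psi+\chi$ satisfies $\varphi''\ge\lambda/(1+U^2)$. The formulas for $\psi''$ and $\chi''$ show that $\varphi''$ extends holomorphically to the strip $|\operatorname{Im}u|\le1/2$, with modulus at most $C\lambda\le1$. Cauchy's estimate gives $|\varphi^{(p+1)}|\le2^pp!$ for $p\ge1$.

The potential of $\tilde\nu$ is $\sum_ix_i^2/2+\sum_t\varphi(u_t)$. The matrix $\Gamma=I+\sum_ta_ta_t^T/\tau_t^2$ has eigenvalues in $[1,n^{O(1)}]$. Compute a rational matrix $T$ with $I/2\preceq T^T\Gamma T\preceq I$, and note that $\|T\|\le1$. After the substitution $x=Ty$, Theorem 3 applies with
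$$\kappa=2(1+U^2)/\lambda=(\lg n/\epsilon)^{O(1)}.$$
Take $\zeta=n^{-8}$ and let $\eta$ be a small constant multiple of $\lambda$. Then $T\hat Y$ matches all halfspace probabilities of $\nu$ within $\lambda/2$.

For the loads, recall that $\operatorname{Var}(u_t/K)\le C$ by Lemma 3, so passing to $\tilde\nu$ changes each load by $O(n^{-10})$. Decreasing $\zeta$ to $n^{-16}$ and using $\tau_t\ge n^{-13}$, we see that the mean of $T\hat Y$ determines every load within $1/(8n)$. Enumerating all seeds, and taking means, frequencies and upper deciles, therefore gives a summary.

For the randomized version, use polynomially many pairwise independent seeds. These cost a constant multiple of the seed length. By Chebyshev's inequality, each empirical entry of the summary is acceptable with probability at least $9/10$. For $d(a)$, we apply the inequality at the two thresholds whose upper tails under $\nu$ are $1/10\pm\lambda$. The acceptable values of each entry form an interval. So taking entrywise medians of $O(\lg(n/\delta))$ independent repetitions reduces the total failure probability to $\delta$. ∎

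We can now prove our main result.

**Theorem 4** *Let $n^{-2}\le\epsilon\le1$ and $0<\delta<1$. Total orders on $n$ objects can be learned against an adversary in each of the following ways. Time and randomness are measured per trial.*

1. *Deterministically, in time $2^{(\lg n/\epsilon)^{O(1)}}$, with at most $(1+\epsilon)\lg n!$ mistakes.*
2. *In time polynomial in $n$ and $\lg(1/\delta)$, using $(\lg n/\epsilon)^{O(1)}\lg(2/\delta)$ random bits, with at most $(1+\epsilon)\lg n!$ mistakes with probability at least $1-\delta$. The adversary may see each random bit as soon as it is drawn.*
3. *In polynomial time, using $(\lg n/\epsilon)^{O(1)}$ random bits, with at most $(\frac12+\epsilon)\lg n!$ expected mistakes for every fixed target.*

**Proof:** For bounded $n$, enumerate the orders and use exact probabilities as forecasts. Otherwise run *SmoothHalving* with the summaries of Lemma 9.

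For parts 1 and 2, predict the side with the larger forecast. A mistake has $p^*\le1/2$, so it is charged at least 1, and Theorem 2 gives the mistake bound. In part 2, compute each of the at most $2n^2+1$ summaries with fresh bits and failure probability $\delta/(3n^2)$. Until the first failure all states are tame, so a union bound applies. A clock enforces the resource bounds after a failure.

For part 3, we randomize the prediction in the spirit of [5]. Predict side $a$ with probability $\frac12+(\lg e)(\hat p(a)-\frac12)$, truncated to $[0,1]$. If the true side has forecast $p$, the probability of a mistake is the truncation of $\frac12-(\lg e)(p-\frac12)$.

This probability is zero for $p>9/10$. Otherwise it is at most half the charge. Indeed, the line is tangent to the convex function $\frac12\lg(1/p)$ at $p=1/2$, and for $p<1/10$ the charge exceeds 2. Take $\delta=n^{-5}$, and realize each prediction probability within $n^{-5}$ using $O(\lg n)$ bits. The expected number of mistakes is then at most $\frac12(1+\epsilon)\lg n!+2n^{-3}$. ∎

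Setting $\epsilon=(\lg n)^{-A-1}$ gives the following corollary.

**Corollary 1** *For every constant $A>0$ and all sufficiently large $n$, the mistake bound*
$$\lg n!+n/(\lg n)^A=n\lg n-(\lg e)n+o(n)$$
*is achieved deterministically in quasi-polynomial time. It is also achieved with probability at least $1-1/n$ in polynomial time, using polylogarithmically many random bits per trial.*

## 6 Conclusions and Open Problems

We have shown that the halving bound for total orders can be approached within $o(n)$ mistakes with very little randomness, or with none in quasi-polynomial time. Table 1 compares these results with earlier ones. By Observation 1, the deterministic bound of Corollary 1 and the expected bound in the last row are optimal up to $O(n)$.

| Source | Time per trial | Random bits per trial | Mistakes |
|---|---|---|---|
| [8] | polynomial | polynomial | $\lg n!+O(\lg n)$, high probability |
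| Halving with [20] | $2^{O(n(\lg\lg n)^2/\sqrt{\lg n})}$ | none | $\lg n!$ |
| [18] with [13, 22] | polynomial | none | $cn\lg n$, with $c>3.58$ |
| Theorem 1 | polynomial | none | $2n\lg n$ |
| Theorem 4, part 1 | quasi-polynomial | none | $\lg n!+o(n)$ |
| Theorem 4, part 2 | polynomial | polylogarithmic | $\lg n!+o(n)$, high probability |
| Theorem 4, part 3 | polynomial | polylogarithmic | $\frac12\lg n!+o(n)$, expected |

Table 1: Learning a total order against an adversary.

The main open problem is to achieve $(1+o(1))n\lg n$ mistakes in deterministic polynomial time. A seed of length $O(\lg n)$ in Theorem 3, for polylogarithmic $\kappa$ and $1/\eta$, would suffice. Also, the exponents in Theorem 4 are large, and we have made no attempt to reduce them.
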